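# Fusion of Probability Density Functions That Preserves Factorizations or Independences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When probability density functions (pdfs) are fused, the result should arguably keep any structure that is common to all of them. Two axioms express this wish: factorization preservation and independence preservation. We determine exactly which fused pdfs each axiom allows when nothing else is assumed. For positive pdfs, the fused pdf preserves all common factorizations if and only if it is a normalized product of real powers of the given pdfs. This characterization is stable without any loss in the constant, has a counterpart for the Kullback-Leibler divergence, and extends to pdfs with zeros. The pdfs that preserve all common independences lie in the affine hull of the given pdfs, where they are cut out by an explicit family of quadrics. As consequences, we characterize log-linear pooling without a Bayesian axiom and show that every continuous independence-preserving pooling function is a dictatorship. Among symmetric continuous pooling functions, the arithmetic average has the smallest worst-case violation of independence.

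## I. Introduction

### A. Motivation

Suppose that $K$ agents describe a continuous random vector $\theta$ by pdfs $q_1,\dots,q_K$, which a fusion center combines into one pdf $q$. Agents who disagree about probabilities may still agree about structure. They may all regard two events as independent, or all their pdfs may split into the same kind of factors.

In their study of pdf fusion, Koliander, El-Laham, Djurić, and Hlawatsch [1] introduced the axiom of *factorization preservation* as a relaxation of the classical axiom of *independence preservation*. They observed that log-linear pooling satisfies it. However, the new axiom is not a hypothesis in any of their characterizations, and it does not occur in their implication structure. Independence preservation is shown to force dictatorship only together with an axiom that restricts the form of the fusion rule.

Unlike most pooling axioms, these two never compare different opinion profiles. They therefore lead to a question about a single profile:

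*Given $q_1,\dots,q_K$, which pdfs have all the factorizations, or all the independences, on which the agents agree?*

On a finite set, the question is uninteresting for a generic profile, because every positive distribution qualifies. We will see that for pdfs, every profile has enough common structure to confine $q$ to an explicit finite-dimensional set.

### B. Earlier Work

Independence preservation was proposed by Laddaga [2]. It is known to force dictatorship within several classes of rules: linear or eventwise rules [3], [4], rules with the weak setwise function property [1, Th. 8], and normalized pointwise rules on spaces with at least five points [5]. The closest result that assumes no such form concerns one measure: a nonatomic probability measure is determined by its independent events [6].

Log-linear pooling was characterized through external Bayesianity and likelihood principles in [7], [8]. Pennock and Wellman [9] showed that it preserves commonly held Markov independences. To our knowledge, no converse to this result, or to the corresponding observation in [1], has been given.

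Our proofs borrow from several fields. Alternating chains of points are a classical tool for studying sums of two functions [10], and the relation of such sums to coboundaries is developed in [11]. The main external input is the vector version of Kwapień's coboundary theorem [12] due to Ber, Borst, Borst, and Sukochev [13]. We use it to replace finitely many moment constraints by two marginal constraints.

### C. Contributions and Paper Organization

Our contributions are the following:

- A description, for every profile, of all pdfs that preserve the common factorizations, together with exact quantitative versions for positive profiles (Theorems 1–4).
- A description, for every profile, of all pdfs that preserve the common independences (Theorem 5).
- New characterizations of the log-linear and dictatorship pooling functions (Theorems 7 and 8).
- The exact minimax violation of independence among symmetric continuous pooling functions (Theorem 9).

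Section II states the axioms. Sections III and IV treat factorizations and independences for a fixed profile, and Section V derives the consequences for pooling functions. Sections VI and VII contain open questions and conclusions. The longer proofs are in the appendices.

### D. Notation

The domain $\Theta\subseteq\mathbb R^d$ is a Borel set of Lebesgue measure $|\Theta|>0$. All sets and functions are Borel. Relations between them are understood up to Lebesgue null sets. The probability measures with pdfs $q_k,q,p$ are $Q_k,Q,P$, and $\mathbb E_p$ is the expectation under $p$. We write $D(\cdot\|\cdot)$ for the Kullback-Leibler divergence, $[K]=\{1,\dots,K\}$, and
$$\operatorname{cov}_p(A,B)=P(A\cap B)-P(A)P(B).$$

## II. Basic Framework and Axioms

A *profile* is a tuple of pdfs $(q_1,\dots,q_K)$. It is *positive* if all $q_k>0$ on $\Theta$. A *pooling function* $g$ assigns a pdf $q=g[q_1,\dots,q_K]$ to each profile. Unless specified, its domain may be either all profiles or all positive profiles.

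**Definition 1.** Let $f_i\colon\Theta\to\mathbb R^{d_i}$ for $i=1,2$. A function $p\ge0$ *factors over* $(f_1,f_2)$ if
$$p(\theta)=\alpha(f_1(\theta))\,\beta(f_2(\theta))$$
for some real functions $\alpha,\beta$, which can be taken nonnegative. The pair $(f_1,f_2)$ is *shared* if every $q_k$ factors over it. A pdf *preserves the factorizations* of the profile if it factors over every shared pair.

**Definition 2.** Events $A,B$ are *unanimously independent* if $\operatorname{cov}_{q_k}(A,B)=0$ for all $k$. A pdf $q$ *preserves the independences* of the profile if $\operatorname{cov}_q(A,B)=0$ for all such events.

We use the following axioms, numbered as in [1].

- **A1 (Symmetry).** Permuting the agents does not change $q$.
- **A3 (Unanimity Preservation).** If $q_1=\dots=q_K$, then $q=q_1$.
- **A7 (Weak Likelihood Principle).** There are fixed functions $H_\theta$ such that $q(\theta)=c\,H_\theta(q_1(\theta),\dots,q_K(\theta))$, where $c>0$ depends only on the profile.
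- **A8 (Independence Preservation).** For each profile, $q$ preserves its independences.
- **A9 (Factorization Preservation).** For each profile, $q$ preserves its factorizations.

We call $g$ *continuous* if, for all profiles $\mathbf p,\mathbf r$ and events $A$, the probability of $A$ under $g[(1-t)\mathbf p+t\mathbf r]$ is continuous in $t\in[0,1]$. Continuity in total variation implies this property.

## III. Factorization Preservation

### A. Positive Profiles

For a positive profile, a *weighted product* is a function
$$c\prod_{k=1}^K q_k^{w_k},\qquad c>0,\quad w_1,\dots,w_K\in\mathbb R .$$
It clearly factors over every shared pair. Our first theorem is the converse.

**Theorem 1.** *Consider a positive profile, a pdf $q$, and $\varepsilon\ge0$. The following statements are equivalent:*

*(i) for every shared pair, some function $p$ that factors over it satisfies $e^{-\varepsilon}p\le q\le e^{\varepsilon}p$;*

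*(ii) some weighted product $p$ satisfies $e^{-\varepsilon}p\le q\le e^{\varepsilon}p$.*

*In particular, $q$ preserves the factorizations of the profile if and only if it is a weighted product.*

The proof is in Appendix B. Thus, on positive profiles, A9 holds precisely for product rules whose real weights may depend on the profile. No regularity of the pdfs or of the rule is needed.

One entry of the classification in [1] needs a qualification. The generalized log-linear, multiplicative, and generalized multiplicative pooling functions contain a fixed calibrating function, and [1, Table II] lists them as satisfying A9. This fails in general. On $[0,1]^2$, uniform agent pdfs and a calibrating factor $1+\theta_1\theta_2$ give a fused pdf that does not factor over the coordinates. The statement becomes correct if the calibrating function is included among the functions that must factor. With a calibrating pdf $q_0$ included in this way, Theorem 1 allows exactly the pdfs $c\prod_{k=0}^Kq_k^{w_k}$.

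### B. Profiles with Zeros

Let $S_k=\{q_k>0\}$. For $\sigma\subseteq[K]$, let $S_\sigma=\bigcap_{k\in\sigma}S_k$, with $S_\emptyset=\Theta$. We call an event $R$ *admissible* if there is a family $\mathcal F$ of subsets of $[K]$ such that
$$R=\bigcup_{\sigma\in\mathcal F}S_\sigma=\bigcup_{\sigma,\tau\in\mathcal F}S_{\sigma\cap\tau}.\tag{1}$$
For two agents, the nonempty families give $\Theta$, $S_1$, $S_2$, and $S_1\cap S_2$.

**Theorem 2.** *Consider an arbitrary profile and a pdf $q$. Let $R=\{q>0\}$ and $I=\{k:R\subseteq S_k\}$. Then $q$ preserves the factorizations of the profile if and only if $R$ is admissible and*
$$q=c\prod_{k\in I}q_k^{w_k}\quad\text{on }R\tag{2}$$
*for some $c>0$ and real $w_k$.*

The proof is in Appendix B. An agent whose zero is overruled on a set of positive measure therefore has no factor in (2).

### C. Kullback-Leibler Divergence

The next result quantifies how far an arbitrary fused pdf is from respecting the common factorizations.

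**Theorem 3.** *Consider a positive profile and a pdf $q$. Let the pdf $p^*$ be a weighted product with $D(q\|p^*)<\infty$. Assume that each $\log q_k$ is integrable under $q$ and $p^*$, with equal expectations. Then there is a shared pair such that every pdf $p$ factoring over it satisfies*
$$D(q\|p)=D(q\|p^*)+D(p^*\|p).\tag{3}$$
*Consequently,*
$$\max_{(f_1,f_2)\text{ shared}}\ \ \inf_{\text{pdfs }p\text{ factoring over }(f_1,f_2)}D(q\|p)=D(q\|p^*).$$

The proof is in Appendix B. For weighted products $p$, (3) is the familiar Pythagorean identity for exponential families [14]. Here it holds on the much larger class of all pdfs with one suitable factorization.

**Example 1 (Gaussian Agents).** Let $\Theta=\mathbb R^d$ and $q_k=\mathcal N(\mu_k,\Sigma_k)$. By Theorem 1, A9 forces $q=\mathcal N(\mu,\Sigma)$ with
$$\Sigma^{-1}=\sum_kw_k\Sigma_k^{-1},\qquad\Sigma^{-1}\mu=\sum_kw_k\Sigma_k^{-1}\mu_k .$$
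These are the covariance intersection equations with real weights.

For the two scalar pdfs $\mathcal N(\pm m,1)$ with $m\ne0$, every Gaussian pdf is a weighted product. If $q$ is their arithmetic average, Theorem 3 applies with $p^*=\mathcal N(0,1+m^2)$. The entropy of $q$ exceeds that of $\mathcal N(0,1)$ by at most $\log2$. Hence $q$ misses some shared factorization by a divergence of at least $\frac12\log(1+m^2)-\log2$.

### D. Smooth Factorizations

The maps constructed for Theorem 1 are only Borel. For smooth pdfs, the same rigidity is already caused by smooth maps.

**Theorem 4.** *Let $\Theta$ be open and connected, and let $q,q_1,\dots,q_K$ be positive $C^1$ pdfs. Suppose that $q$ factors with continuous factors over each pair of $C^1$ maps over which all $q_k$ do so. Then $q$ is a weighted product.*

The proof, in Appendix C, does not use the coboundary theorem.

## IV. Independence Preservation

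Let $\mathcal E=\{\sum_kw_kq_k: w_k\in\mathbb R,\ \sum_kw_k=1\}$ be the affine hull of the profile. A *saddle* is a function on $\mathcal E$ of the form $\ell_1\ell_2-\ell_3$, where the $\ell_i$ are real affine functions.

**Theorem 5.** *For an arbitrary profile and a pdf $q$, the following statements are equivalent:*

*(i) $q$ preserves the independences of the profile;*

*(ii) $q\in\mathcal E$, and every saddle that vanishes at $q_1,\dots,q_K$ also vanishes at $q$.*

The proof is in Appendix D. For $K=1$, the theorem reduces to the pdf case of [6].

**Corollary 6.** *If the distinct pdfs in a profile are linearly independent, they are the only pdfs that preserve its independences.*

*Proof.* The barycentric coordinates $w_k$ with respect to the distinct pdfs are affine functions on $\mathcal E$. The saddles $w_k^2-w_k$ vanish on the profile. So all coordinates of $q$ are $0$ or $1$, and they sum to one. ∎

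The corollary covers all profiles with $K\le2$. It also covers all Gaussian profiles, since distinct Gaussian pdfs are linearly independent [15]. Other profiles can have further solutions.

**Example 2 (Linearly Dependent Agents).** Up to scaling, any finite configuration of points $x$ can be realized by pdfs $p\,(1+\sum_ix_is_i)$. Here $p$ is a positive pdf, and the $s_i$ are bounded, linearly independent, and centered under $p$.

- For three distinct collinear pdfs, every pdf on their line is a solution. A quadratic polynomial with three roots is zero.
- For five pdfs on a hyperbola, the solutions are the pdfs on that hyperbola. It is the only conic through them, and its equation is a saddle.
- For five pdfs on an ellipse, every pdf in their plane is a solution. The equation of the only conic through them is not a saddle.
- For seven vertices of a cube of pdfs, the only additional solution is the eighth vertex. With the vertices written as $\{\pm1\}^3$, the saddles $x_i^2-1$ exclude all other points. Moreover, $\sum_{x\in\{\pm1\}^3}x_1x_2x_3\,s(x)=0$ for every polynomial $s$ of degree at most two.

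## V. Consequences for Pooling Functions

### A. Characterization Theorems

**Theorem 7.** *For a pooling function $g$ on positive profiles, the following statements are equivalent:*

*(i) $g$ satisfies A7 and A9;*

*(ii) $g[q_1,\dots,q_K]\propto\prod_kq_k^{w_k}$ with fixed weights $w_k\ge0$, where $\sum_kw_k=1$ if $|\Theta|=\infty$ and $\sum_kw_k\le1$ if $|\Theta|<\infty$.*

On $\mathbb R^d$, A7 and A9 thus characterize log-linear pooling. Compared with [8] and [1, Th. 3], factorization preservation replaces both external Bayesianity and unanimity preservation.

**Theorem 8.** *For a pooling function $g$, the following statements are equivalent:*

*(i) $g$ is a dictatorship, i.e., it returns $q_k$ for one fixed $k$;*

*(ii) $g$ is continuous and satisfies A8;*

*(iii) $g$ satisfies A7 and A8.*

Both theorems are proved in Appendix E. Statement (iii) is a pdf counterpart of [5]. It strengthens the corresponding part of [1, Th. 8], because the weak setwise function property implies A7 [1, Th. 11]. Statement (ii) dispenses with any assumption on the form of $g$.

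Some condition besides A8 is necessary. Selecting the smallest $q_k$ in a fixed total order on pdfs satisfies A8 and is even symmetric.

### B. Unavoidable Violation of Independence

Let $\Delta(g)$ be the supremum of $|\operatorname{cov}_q(A,B)|$ over all profiles and all unanimously independent events, where $q=g[q_1,\dots,q_K]$. Then $0\le\Delta(g)\le1/4$, and A8 means $\Delta(g)=0$.

**Theorem 9.** *For $K\ge2$, every symmetric continuous pooling function satisfies*
$$\Delta(g)\ge\frac{\lfloor K^2/4\rfloor}{K^2}.$$
*Equality holds for the arithmetic average $\frac1K\sum_kq_k$.*

The proof is in Appendix F and uses only positive profiles for the lower bound. The average is the standard example of a rule that destroys independence, yet no symmetric continuous rule does better in the worst case.

### C. Implications between the Axioms

**Corollary 10.** *A8 implies A3. Furthermore, A8 implies A9 if and only if $K\le2$.*

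*Proof.* Corollary 6 gives the first statement and the implication for $K\le2$.

Let $K\ge3$. Take a positive pdf $p$ that is constant on an event $E$ with $0<|E|<\infty$. Let $s$ vanish outside $E$ and be uniformly distributed on $[-1,1]$ under the uniform distribution on $E$. Put $p_t=p\,(1+ts)$, and form a profile from $p_0,p_{1/4},p_{1/2}$, with repetitions. By Example 2, $p_{3/4}$ preserves its independences.

If $p_{3/4}$ were a weighted product, we would have $1+3x/4=c(1+x/4)^{w}(1+x/2)^{w'}$ on $[-1,1]$. By analyticity, this would hold for all $x>-2$, which is false at $x=-4/3$. So the rule that returns $p_{3/4}$ for this profile and $q_1$ otherwise satisfies A8 but, by Theorem 1, not A9. ∎

## VI. Outlook

- Axiom A9 quantifies over all pairs of maps. Requiring only one fixed splitting into coordinates allows many more rules, such as the product of separately pooled marginals. Intermediate classes, for example all linear maps, remain to be studied.
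- We have proved the quantitative statements of Theorems 1 and 3 only for positive profiles. Their sharp forms in the presence of zeros are open.

## VII. Concluding Remarks

For pdfs, each of the two preservation axioms is restrictive enough to be solved one profile at a time. For positive profiles, factorization preservation allows exactly the exponential family generated by the agents' log-densities. Independence preservation allows an algebraic subset of their affine hull, which for linearly independent agents consists of their own pdfs. These descriptions explain why the first axiom leads to log-linear pooling and the second to dictatorship.

## Appendix A: Auxiliary Results

We use three published results.

**(F1)** [16] Let $y_1,\dots,y_n$ be Lebesgue integrable on $E$, and let $\eta_1,\dots,\eta_m\ge0$ be functions with sum one. Then $E$ has a partition $E_1,\dots,E_m$ with $\int_{E_j}y_i=\int_E\eta_jy_i$ for all $i,j$.

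**(F2)** [17, Th. 17.41] For a nonatomic probability measure $\nu$ on a Borel set $E$, there is a Borel isomorphism $\phi\colon[0,1]\to E$ that carries Lebesgue measure to $\nu$. If $\nu$ has the same null sets as Lebesgue measure on $E$, we call $\phi$ a *chart* of $(E,\nu)$.

**(F3)** [13] If $X\colon[0,1]\to\mathbb R^K$ is bounded with integral zero, then $X=G\circ T-G$ almost everywhere for some $G\colon[0,1]\to\mathbb R^K$ and some measure-preserving map $T$ of $[0,1]$.

For Theorem 3, we need (F3) without boundedness. The scalar case of this extension is contained in [18].

**Lemma 11.** *Statement (F3) holds for every integrable $X$ with integral zero.*

*Proof.* Call a set *balanced* if $X$ has integral zero over it. We show that a balanced set $E$ of positive measure contains a balanced set of positive measure on which $X$ is bounded.

Let $E_n=E\cap\{\|X\|\le n\}$. The subspaces $V_n=\{\int_{E_n}yX:y\text{ bounded}\}$ of $\mathbb R^K$ increase. Choose $N$ with $|E_N|>0$ beyond which they are constant. The vectors $x_n=\int_{E_n}X$ lie in $V_N$ and tend to zero. The map $y\mapsto\int_{E_N}yX$ has a linear right inverse on $V_N$. So for large $n$, there is a function $y$ supported on $E_N$ with $|y|\le1/2$ and $\int yX=x_n$. On $E_n$, the function $\eta=(1-y)/2$ takes values in $[1/4,3/4]$ and satisfies $\int_{E_n}\eta X=0$. Applying (F1) with $\eta$ and $1-\eta$ to the functions $1$ and $X$ gives the required subset.

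A maximal disjoint family of such subsets of $[0,1]$ is countable. The complement of its union is balanced and hence null. Apply (F2) and (F3) on each member, and combine the resulting maps. ∎

The next lemma constructs the shared pairs.

**Lemma 12.** *Let $\phi_j$ be charts of $(E_j,\nu_j)$ for disjoint events $E_1,\dots,E_{2m}$. Let $u\colon\Theta\to\mathbb R^K$ be integrable under each $\nu_j$, with $\sum_j(-1)^j\int u\,d\nu_j=0$. Then there is a measure-preserving map $T$ of $[0,1]$ with the following property. Put $\phi_{2m+1}=\phi_1\circ T$ and*
$$f_1(\phi_{2i}(t))=\phi_{2i-1}(t),\qquad f_2(\phi_{2i}(t))=\phi_{2i+1}(t)\qquad(1\le i\le m),\tag{4}$$
*and let $f_1,f_2$ be the identity elsewhere. Then:*

*(a) $u=a\circ f_1+b\circ f_2$ for some $a,b\colon\Theta\to\mathbb R^K$;*

*(b) the measures $\sum_i\nu_{2i}$ and $\sum_i\nu_{2i-1}$ have the same image under $f_1$, and the same image under $f_2$.*

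*Proof.* By Lemma 11, write $\sum_{j=1}^{2m}(-1)^ju\circ\phi_j=G\circ T-G$. Define
$$b(\phi_{2i+1}(t))=G(t)+\sum_{j=1}^{2i}(-1)^ju(\phi_j(t))\qquad(0\le i<m).$$
By the choice of $G$ and $T$, this formula also holds for $i=m$ and almost every $t$. Put $b=0$ outside the odd-numbered sets, and let $a=u-b$.

Statement (a) is immediate where $f_1$ and $f_2$ are the identity. At $\phi_{2i}(t)$, it follows from
$$b\circ\phi_{2i+1}-b\circ\phi_{2i-1}=u\circ\phi_{2i}-u\circ\phi_{2i-1}.$$
For (b), both maps fix the odd-numbered measures. The map $f_1$ carries $\nu_{2i}$ to $\nu_{2i-1}$, and $f_2$ carries $\nu_{2i}$ to $\nu_{2i+1}$, where $\nu_{2m+1}=\nu_1$. ∎

The factors in A9 need not have integrable logarithms. We handle this by a truncation argument in the spirit of [19].

**Lemma 13.** *Let finite measures $\nu,\nu'$ have the same image under $f_1$ and the same image under $f_2$. Let $L=a\circ f_1+b\circ f_2$, where $a,b$ take values in $[-\infty,\infty)$. If the positive part $L^+$ is integrable under both measures, then $\int L\,d\nu=\int L\,d\nu'$.*

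*Proof.* Obtain $L_n$ by clipping $a$ and $b$ to $[-n,n]$. Then $\int L_n\,d\nu=\int L_n\,d\nu'$. Clipping is odd, nondecreasing, and 1-Lipschitz, so $L_n$ lies between $0$ and $L$. Also, $L_n\to L$ pointwise. Fatou's lemma and $L_n^\pm\le L^\pm$ give $\int L_n^\pm\to\int L^\pm$ under each measure. ∎

**Lemma 14.** *Let $u=(u_1,\dots,u_K)$ and $v$ be finite functions on an event $R$, and let $\varepsilon\ge0$. Suppose that no $y$ in $W=\operatorname{span}\{1,u_1,\dots,u_K\}$ satisfies $|v-y|\le\varepsilon$ on $R$. Then there is $h\in L^1(R)$ such that $u,v$ are bounded on $\{h\ne0\}$ and*
$$\int|h|=1,\qquad\int h=0,\qquad\int uh=0,\qquad\int vh>\varepsilon.\tag{5}$$

*Proof.* Let $R_n=R\cap\{\|u\|+|v|\le n\}$ and $Y_n=\{y\in W:|v-y|\le\varepsilon\text{ on }R_n\}$. Since $W$ is finite-dimensional, restriction to $R_n$ is injective on $W$ for large $n$. The sets $Y_n$ are then compact. They decrease and have empty intersection, so some $Y_n$ is empty.

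Hence the distance from $v$ to $W$ in $L^\infty(R_n)$ exceeds $\varepsilon$. Since $W$ is weak-* closed, the Hahn-Banach theorem identifies this distance with the supremum of $\int vh$ over unit vectors $h\in L^1(R_n)$ that annihilate $W$. ∎

**Lemma 15.** *Let $|R|>0$. Suppose that over every shared pair, some function $p\ge0$ with $\{p>0\}=R$ factors. Then $R$ is admissible. In particular, $R=\Theta$ if the profile is positive.*

*Proof.* Partition $\Theta$ into the *cells* $C_\sigma=\{\theta:\{k:q_k(\theta)>0\}=\sigma\}$, and let $\mathcal F=\{\sigma:|C_\sigma\cap R|>0\}$. Then
$$R\subseteq\bigcup_{\sigma\in\mathcal F}S_\sigma\subseteq\bigcup_{\sigma,\tau\in\mathcal F}S_{\sigma\cap\tau}.$$
If (1) fails, then $E_2=S_{\sigma\cap\tau}\setminus R$ has positive measure for some $\sigma,\tau\in\mathcal F$. Choose disjoint sets $E_1\subseteq C_\sigma\cap R$ and $E_3\subseteq C_\tau\cap R$ of positive measure, and charts $\phi_j$ of the three sets. Let $f_1$ send $\phi_1(t)$ to $\phi_2(t)$, let $f_2$ send $\phi_3(t)$ to $\phi_2(t)$, and let each map be the identity elsewhere.

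For $p\ge0$, write $x_j=p\circ\phi_j$. On the three sets, factorization means
$$x_1=\alpha(\phi_2)\beta(\phi_1),\qquad x_2=\alpha(\phi_2)\beta(\phi_2),\qquad x_3=\alpha(\phi_3)\beta(\phi_2).$$
Elsewhere, it imposes no restriction. This system is solvable if and only if $x_1x_3>0$ implies $x_2>0$. Necessity is clear. For sufficiency, let $(\alpha(\phi_2),\beta(\phi_2))$ be $(x_2,1)$ if $x_2>0$ and $(x_1,x_3)$ otherwise. Then solve the first and third equations, with $0/0=0$.

Each $q_k$ meets the condition, because $x_1x_3>0$ forces $k\in\sigma\cap\tau$. So the pair is shared. A function that is positive exactly on $R$ violates the condition, which is a contradiction. ∎

## Appendix B: Proofs of Theorems 1–3

### A. Proof of Theorem 1

Statement (ii) implies (i), because weighted products factor over all shared pairs.

Assume (i). By Lemma 15, $q>0$. Put $u_k=\log q_k$ and $v=\log q$. If (ii) fails, Lemma 14 gives a function $h$ satisfying (5). Apply Lemma 12 with $m=1$, $E_1=\{h<0\}$, $E_2=\{h>0\}$, and $d\nu_j=2|h|\,d\theta$ on $E_j$. By part (a), the resulting pair is shared.

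Let $p$ be the function that (i) provides for this pair. Then $\log p$ is a function of $f_1$ plus a function of $f_2$, and it is bounded on $E_1\cup E_2$. Part (b) and Lemma 13 give $\int h\log p=0$. Therefore,
$$\int vh=\int h\,(\log q-\log p)\le\varepsilon,$$
which contradicts (5). ∎

### B. Proof of Theorem 2

*Sufficiency.* Suppose that $q_k=(\alpha_k\circ f_1)(\beta_k\circ f_2)$ with nonnegative factors. With $\mathcal F$ from (1), put
$$U=\bigcup_{\sigma\in\mathcal F}\bigcap_{k\in\sigma}\{\alpha_k>0\},\qquad V=\bigcup_{\tau\in\mathcal F}\bigcap_{k\in\tau}\{\beta_k>0\}.$$
Then $R\subseteq\{f_1\in U,f_2\in V\}\subseteq\bigcup_{\sigma,\tau\in\mathcal F}S_{\sigma\cap\tau}=R$. Hence $q$ has the factors $c\,\mathbf 1_U\prod_{k\in I}\alpha_k^{w_k}$ and $\mathbf 1_V\prod_{k\in I}\beta_k^{w_k}$, where powers of zero are read as zero.

*Necessity.* By Lemma 15, $R$ is admissible. Let $v=\log q$ on $R$, and suppose that (2) fails.

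*Step 1: Extend the logarithms.* We choose finite functions $u_k$ with $q_k=\mathbf 1_{S_k}e^{u_k}$. For $k\in I$, take any such function. Then $v\notin\operatorname{span}\{1,u_k:k\in I\}$ on $R$.

For $k\notin I$, the values of $u_k$ are free on the set $R\setminus S_k$, which has positive measure. Choose these functions successively so that, on $R$, each lies outside the span of $v$, $1$, and the functions already chosen. Then $v\notin\operatorname{span}\{1,u_1,\dots,u_K\}$ on $R$. Lemma 14 gives $h$ satisfying (5) with $\varepsilon=0$.

*Step 2: Construct a pair.* For each cell $C_\sigma$, use (F1) to split $C_\sigma\cap\{h>0\}$ into three parts with equal integrals of $h$, $uh$, and $vh$. Taking unions over the cells and discarding null parts gives $E_1,E_2,E_3$. Construct $E_4,E_5,E_6$ from $\{h<0\}$ in the same way. Let $d\nu_j=6|h|\,d\theta$ on $E_j$. These are probability measures, and
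$$\sum_{j=1}^6(-1)^j\int y\,d\nu_j=-2\int yh\qquad\text{for }y\in\{u_1,\dots,u_K,v\}.\tag{6}$$
Each cell has the same probability under $\nu_1,\nu_2,\nu_3$. Applying (F2) cell by cell on subintervals of $[0,1]$, we obtain charts such that $\phi_1(t),\phi_2(t),\phi_3(t)$ lie in a common cell for each $t$. We do likewise for $\phi_4,\phi_5,\phi_6$. By (5) and (6), Lemma 12 applies with $m=3$. Every $e^{u_k}$ factors over the resulting pair.

*Step 3: Show that the pair is shared.* Let $\alpha=\mathbf 1_{S_k\cup E_3}$ and $\beta=\mathbf 1_{S_k\cup E_1}$. Where both maps are the identity, $(\alpha\circ f_1)(\beta\circ f_2)=\mathbf 1_{S_k}$. By (4), the values of this product at $\phi_2(t)$, $\phi_4(t)$, and $\phi_6(t)$ are, respectively,
$$\mathbf 1_{S_k}(\phi_1(t))\,\mathbf 1_{S_k}(\phi_3(t)),\qquad\mathbf 1_{S_k}(\phi_5(t)),\qquad\mathbf 1_{S_k}(\phi_5(t)).$$
Since $S_k$ is a union of cells, these are the values of $\mathbf 1_{S_k}$ at the same three points. Thus $\mathbf 1_{S_k}$ factors, and so does $q_k$.

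*Step 4: Conclude.* By assumption, $q$ factors over this pair. By Lemma 12(b) and Lemma 13, the left side of (6) vanishes for $y=v$. This contradicts $\int vh>0$. ∎

### C. Proof of Theorem 3

We first find a shared pair under whose maps $Q$ and $P^*$ have equal images. If $q=p^*$, take both maps to be the identity. Otherwise, apply Lemma 12 with $m=1$ and $u_k=\log q_k$, where $\nu_1,\nu_2$ are the normalized negative and positive parts of $Q-P^*$.

Let $p$ be a pdf that factors over this pair, and put $L=\log(p/p^*)$. Since $p^*$ has positive factors, $L$ has the form required in Lemma 13. The bound $L^+\le p/p^*$ shows that $L^+$ is integrable under $P^*$. On $\{q>0\}$, we have $L^+\le p/q+(\log(q/p^*))^+$, so $L^+$ is also integrable under $Q$. Hence
$$\mathbb E_q[L]=\mathbb E_{p^*}[L]=-D(p^*\|p).$$
Together with $D(q\|p)=D(q\|p^*)-\mathbb E_q[L]$, this proves (3). The last assertion follows because $p^*$ factors over every shared pair. ∎

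## Appendix C: Proof of Theorem 4

Let $u_k=\log q_k$, $v=\log q$, and $\Phi=(u,v)$. Let $V\subseteq\mathbb R^{K+1}$ be the span of all directional derivatives of $\Phi$. By connectedness, all differences of values of $\Phi$ lie in $V$. If $e=(0,\dots,0,1)\notin V$, some linear functional vanishes on $V$ and equals one at $e$. Then $v-\sum_kw_ku_k$ is constant for suitable $w_k$, as claimed.

Suppose that $e\in V$. Choose points $x_i$ and directions $z_i$ whose directional derivatives form a basis of $V$. By continuity, the points can be taken distinct. By the inverse function theorem, the map
$$t\mapsto\sum_i\big(\Phi(x_i+t_iz_i)-\Phi(x_i)\big)\in V$$
takes a nonzero multiple of $e$ as a value at arbitrarily small $t$. Dropping the terms with $t_i=0$ leaves distinct points $\theta_1,\dots,\theta_{2m}$ with
$$\sum_j(-1)^ju(\theta_j)=0,\qquad\sum_j(-1)^jv(\theta_j)\ne0.\tag{7}$$
Put $\theta_{2m+1}=\theta_1$. By interpolation, there is a polynomial map $f_2$ with
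$$f_2(\theta_{2i})=f_2(\theta_{2i+1})=\sum_{j\le2i}(-1)^ju(\theta_j)\qquad(1\le i\le m).$$
In particular, $f_2(\theta_1)=0$. The map $f_1=u-f_2$ then satisfies $f_1(\theta_{2i})=f_1(\theta_{2i-1})$ for all $i$.

Each $q_k=e^{(f_1)_k}e^{(f_2)_k}$ has continuous factors, so $q$ does too. By continuity, its factorization holds at every point. This gives $\prod_iq(\theta_{2i})=\prod_iq(\theta_{2i-1})$, which contradicts (7). ∎

## Appendix D: Proof of Theorem 5

**Lemma 16.** *Let functions $a,b,c$ satisfy $\eta_{xy}:=(1+xa+yb+xyc)/4\ge0$ for all $x,y\in\{\pm1\}$. Given finitely many pdfs, there are events $A,B$ such that each of these pdfs $p$ satisfies*
$$\operatorname{cov}_p(A,B)=\tfrac14\big(\mathbb E_p[c]-\mathbb E_p[a]\,\mathbb E_p[b]\big).\tag{8}$$

*Proof.* By (F1), there is a partition into sets $E_{xy}$ with $P(E_{xy})=\mathbb E_p[\eta_{xy}]$ for all the given pdfs. Let $X=x$ and $Y=y$ on $E_{xy}$. Then $X$, $Y$, and $XY$ have the same expectations as $a$, $b$, and $c$. Take $A=\{X=1\}$ and $B=\{Y=1\}$. ∎

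Assume (ii). For unanimously independent events, $p\mapsto\int_Ap\int_Bp-\int_{A\cap B}p$ is a saddle that vanishes on the profile. It therefore vanishes at $q$, which proves (i).

Assume (i). Let $a,b,c$ be bounded functions such that $\mathbb E_{q_k}[c]=\mathbb E_{q_k}[a]\,\mathbb E_{q_k}[b]$ for all $k$. For small $\lambda>0$, Lemma 16 applies to $(\lambda a,\lambda b,\lambda^2c)$ and the pdfs $q,q_1,\dots,q_K$. The resulting events are unanimously independent. Hence
$$\mathbb E_q[c]=\mathbb E_q[a]\,\mathbb E_q[b].\tag{9}$$
With $a=b=0$, this shows that every bounded function annihilating the $q_k$ also annihilates $q$. So $q$ lies in their linear span, and integration gives $q\in\mathcal E$.

All members of $\mathcal E$ integrate to one. Thus every affine function on $\mathcal E$ extends to a linear functional on the span and has the form $p\mapsto\int ap$ with bounded $a$. Equation (9) is therefore the assertion about saddles. ∎

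## Appendix E: Proofs of Theorems 7 and 8

A dictatorship clearly satisfies statements (ii) and (iii) of Theorem 8. The rules in Theorem 7(ii) are well defined by Hölder's inequality, and they satisfy A7 and A9. It remains to prove the converses.

### A. Continuity and A8

Fix a linearly independent profile $\mathbf p'$, and let $\mathbf p$ be any profile. Choose a positive profile $\mathbf r$ that is linearly independent modulo the span of all pdfs in $\mathbf p$ and $\mathbf p'$. Then $\mathbf p^t=(1-t)\mathbf p+t\mathbf r$ is linearly independent for $0<t\le1$.

By Corollary 6, the sets $\{t\in(0,1]:g[\mathbf p^t]=p_k^t\}$ partition $(0,1]$. By continuity, they are relatively closed, so only one is nonempty. Its index $k$ is the one with $g[\mathbf r]=r_k$. Letting $t\to0$ gives $g[\mathbf p]=p_k$. The same argument gives $g[\mathbf p']=p'_k$, so $k$ does not depend on $\mathbf p$.

### B. The Weak Likelihood Principle

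Under A7, if two profiles coincide on an event, their fused pdfs are proportional there with a positive factor.

Let $r_k(\theta)\propto\exp(-\|\theta\|^{2k})$. The families $(r_1,\dots,r_K)$ and $(1,\log r_1,\dots,\log r_K)$ are real analytic and linearly independent on $\mathbb R^d$. Hence each is linearly independent on every set of positive measure.

We have $g[\mathbf r]\propto\Psi(\mathbf r)$, where $\Psi(x)=\prod_kx_k^{w_k}$ under A9 (Theorem 1) and $\Psi(x)=x_k$ for some $k$ under A8 (Corollary 6).

Let $\mathbf p$ be any profile in the domain. By (F1), partition $\Theta$ into sets $D_1,\dots,D_4$ of probability $1/4$ under all $p_k$ and $r_k$. For $j=2,3,4$, let $\mathbf p^{(j)}$ equal $\mathbf p$ on $D_1\cup D_j$ and $\mathbf r$ elsewhere. This is a linearly independent profile, and it is positive if $\mathbf p$ is. Thus $g[\mathbf p^{(j)}]\propto\Psi_j(\mathbf p^{(j)})$ for some $\Psi_j$ of the same type as $\Psi$.

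Comparison with $\mathbf r$ outside $D_1\cup D_j$ gives $\Psi_j=\Psi$. Comparison with $\mathbf p$ then gives $g[\mathbf p]=c_j\Psi(\mathbf p)$ on $D_1\cup D_j$. Since $\Psi(\mathbf p)$ is not almost everywhere zero on $D_1$, the constants agree. So $g[\mathbf p]\propto\Psi(\mathbf p)$, which completes the proof of Theorem 8.

### C. Range of the Weights in Theorem 7

The function $\prod_kq_k^{w_k}$ must be integrable for every positive profile. Suppose that $w_1<0$, say, and fix $q_2,\dots,q_K$. Partition $\Theta$ into sets $E_1,E_2,\dots$ of finite positive measure. Choose $\epsilon_n>0$ so small that
$$\epsilon_n|E_n|\le2^{-n},\qquad\epsilon_n^{w_1}\int_{E_n}\prod_{k\ge2}q_k^{w_k}\ge1.$$
Then $q_1\propto\sum_n\epsilon_n\mathbf 1_{E_n}$ violates integrability. Hence all $w_k\ge0$.

Let $s=\sum_kw_k$. Taking all agents equal shows that $p^s$ is integrable for every positive pdf $p$. If $s>1$, this fails for a pdf with $p\ge c\,n^{-2}/|B_n|$ on disjoint sets $B_n$ with $0<|B_n|\le2^{-n}$. If $s<1$ and $|\Theta|=\infty$, it fails for the same choice with $|B_n|=2^n$. ∎

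## Appendix F: Proof of Theorem 9

Let $\gamma=\lfloor K/2\rfloor/K$, so that the claimed bound is $\gamma(1-\gamma)$.

For the arithmetic average and unanimously independent events, $\operatorname{cov}_q(A,B)$ is the covariance of $Q_k(A)$ and $Q_k(B)$ under a uniformly random index $k$. The variance of $K$ numbers in $[0,1]$ is convex in these numbers. It is thus maximized on $\{0,1\}^K$, where it is at most $\gamma(1-\gamma)$. The Cauchy-Schwarz inequality gives $\Delta\le\gamma(1-\gamma)$ for the average.

For the lower bound, suppose that $g$ is symmetric and continuous with $\Delta(g)<\gamma(1-\gamma)$. Choose $\lambda\in(0,1)$ so close to one that, with $\delta=(1-\lambda)^2/8$,
$$\lambda^2\big(\gamma(1-\gamma)-2\delta\big)>\Delta(g).\tag{10}$$

*Step 1: A forbidden interval.* Call an event $A_0$ *decided* for a profile if it is a union of members of a partition $F_1,\dots,F_K$ with $Q_k(F_k)\ge1-\delta$ for all $k$. We claim that then $Q(A_0)\notin[\gamma,1-\gamma]$.

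Put $s=2\cdot\mathbf 1_{A_0}-1$ and $m_k=\mathbb E_{q_k}[s]$. Then $0\le1-m_k^2\le4\delta$. The matrix $M=(Q_k(F_j))_{k,j}$ differs from the identity by at most $2\delta<1/2$ in the row-sum norm. So $M\xi=(1-m_k^2)_k$ has a solution with all $|\xi_j|\le8\delta$. Let
$$z=\sum_j\xi_j\mathbf 1_{F_j},\qquad a=b=\lambda s,\qquad c=\lambda^2(1-z).$$
Then $4\eta_{xy}\ge(1-\lambda)^2-8\delta=0$ and $\mathbb E_{q_k}[c]=\lambda^2m_k^2$. Lemma 16 gives unanimously independent events with
$$\operatorname{cov}_q(A,B)=\tfrac{\lambda^2}4\big(1-\mathbb E_q[z]-\mathbb E_q[s]^2\big)\ge\lambda^2\big(Q(A_0)(1-Q(A_0))-2\delta\big).$$
The claim follows from (10).

*Step 2: Exchanging agents.* Partition $\Theta$ into $K+1$ sets $D_0,\dots,D_K$ of positive measure. Choose positive pdfs $e_j$ with mass at least $1-\delta$ on $D_j$. A *placement* is an injection $\pi\colon[K]\to\{0,\dots,K\}$. It defines the profile $(e_{\pi(1)},\dots,e_{\pi(K)})$ and leaves one set $D_*$ unoccupied.

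For $S\subseteq[K]$ of size $\lfloor K/2\rfloor$, put $A_S=\bigcup_{k\in S}D_{\pi(k)}$. Every event between $A_S$ and $A_S\cup D_*$ is decided, because $D_*$ can be divided between an agent in $S$ and an agent outside $S$. Since $Q$ is nonatomic, the probabilities of these events fill an interval. By Step 1, they are all below $\gamma$ or all above $1-\gamma$. Call $S$ *light* or *heavy* accordingly.

Now move one agent $k$ to the unoccupied set by linearly interpolating its pdf. The partition that assigns $D_{\pi(k)}\cup D_*$ to this agent meets the condition of Step 1 throughout the move. By continuity, the status of $S$ does not change. Three such moves exchange any two agents. Hence $S$ has the same status for $\pi$ and for $\pi\circ\rho$, for every permutation $\rho$ of $[K]$.

By symmetry, these two placements have the same fused pdf. It follows that $S$ and $\rho(S)$ have the same status for $\pi$. So the sets of size $\lfloor K/2\rfloor$ are either all light or all heavy.

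*Step 3: Averaging.* Let $F_1=D_{\pi(1)}\cup D_*$ and $F_k=D_{\pi(k)}$ for $k>1$. The average of $Q(\bigcup_{k\in S}F_k)$ over all $S$ of size $\lfloor K/2\rfloor$ equals $\gamma$. These numbers can therefore be neither all below $\gamma$ nor all above $1-\gamma\ge\gamma$. This contradicts Step 2. ∎
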